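# Implicit Diffusion: Sharp rates for optimization through Langevin sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems require optimizing the parameters of a distribution that can only be accessed by sampling. The Implicit Diffusion algorithm of Marion et al. (2025) makes one Langevin step per parameter update. Under a log-Sobolev inequality, its average squared gradient after $K$ steps is known to be $O(K^{-1/3}\ln K)$. We show that the same algorithm attains $O(K^{-2/3})$ under a Poincaré inequality, with no additional smoothness. This rate is optimal over all step-size schedules, even for strongly convex potentials. We also analyze the algorithm as it is implemented, with $n$ particles, and obtain the rate $K^{-2/3}+(nK)^{-2/5}$ up to one logarithm. The second term cannot be improved with constant step sizes.

## 1 INTRODUCTION

Training an energy-based model and tuning a sampler towards a reward have a common structure. A parameter $\theta\in\mathbb R^p$ determines the output distribution $\pi^\star(\theta)$ of a sampling process, and the goal is to solve

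$$\min_{\theta\in\mathbb R^p}\ \ell(\theta):=\mathcal F(\pi^\star(\theta)).$$

Marion et al. (2025) proposed **Implicit Diffusion**, which advances the sampler and the parameter together in a single loop. For Langevin dynamics, their Theorems 4.5 and 4.7 bound the average squared gradient by $O((\ln T)^2/\sqrt T)$ in continuous time and by $O(\ln K/K^{1/3})$ in discrete time. Both results require a log-Sobolev inequality and a vanishing ratio of learning rates. Both assume access to the exact law of the sampler, and the finite-sample case is left open there.

Subsequent analyses obtain fast convergence by assuming that the joint dynamics are contractive (Zhang and Akyildiz, 2026), or by reweighting the samples and passing to the population limit (Cuin et al., 2026). Appendix B discusses further related work. Here we keep the algorithm and the nonconvex setting, and determine the exact rate.

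**Main Contributions.** All our upper bounds replace the log-Sobolev inequality by the weaker Poincaré inequality.

- In **continuous time**, a constant ratio of learning rates gives the rate $O(1/T)$ (Theorem 4.4).
- In **discrete time**, the rate is $O(K^{-2/3})$ (Theorem 4.6). Reaching a gradient of norm $\epsilon$ thus takes $O(\epsilon^{-3})$ steps instead of $\tilde O(\epsilon^{-6})$.
- A **matching lower bound** holds for every schedule and every iterate, within the assumptions of Marion et al. (Theorem 4.7).
- With **$n$ particles**, the rate is $\tilde O(K^{-2/3}+(nK)^{-2/5})$ for unbiased estimators (Theorem 4.9 and Proposition 4.10). In particular, two particles suffice for reward training.

**Notation.** We write $\mathcal P$ for the probability measures on $\mathbb R^d$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\nu(u)=\int u\,d\nu$. The gradients of $V(x,\theta)$ in $x$ and $\theta$ are $\nabla_1V$ and $\nabla_2V$. We abbreviate $\pi_\theta=\pi^\star(\theta)$. The letter $c$ denotes positive absolute constants, which may change from line to line.

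## 2 PROBLEM PRESENTATION

### 2.1 Optimization objective

Let $V$ be continuously differentiable, and let $\pi_\theta\propto e^{-V(\cdot,\theta)}$ be a probability density for every $\theta$. Following Marion et al., the gradient of $\ell$ is accessed through a map $\Gamma:\mathcal P\times\mathbb R^p\to\mathbb R^p$ such that

$$\Gamma(\pi_\theta,\theta)=\nabla\ell(\theta).$$

The algorithm starts from $(p_0,\theta_0)$. As in their proofs, we take the following quantities to be finite:

$$D_\ell:=\ell(\theta_0)-\inf\ell,\qquad D_0:=1+\mathrm{KL}(p_0\|\pi_{\theta_0}).$$

### 2.2 Examples

**Reward training.** For $\mathcal F(p)=-p(R)$, one takes $\Gamma_{\rm rew}(p,\theta)=\mathrm{Cov}_{p}[R,\nabla_2V(\cdot,\theta)]$.

**Energy-based models.** For $\mathcal F(p)=\mathrm{KL}(p_{\rm ref}\|p)$, one takes $\Gamma_{\rm ref}(p,\theta)=(p_{\rm ref}-p)(\nabla_2V(\cdot,\theta))$.

## 3 METHODS

We study three versions of Implicit Diffusion, all due to Marion et al. The **continuous flow**, of which we consider any non-exploding solution, is

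$$dX_t=-\nabla_1V(X_t,\theta_t)\,dt+\sqrt2\,dB_t,\qquad \dot\theta_t=-\varepsilon\,\Gamma(p_t,\theta_t),\tag{1}$$

where $p_t$ is the law of $X_t$. The **discrete flow** is

$$X_{k+1}=X_k-\gamma_k\nabla_1V(X_k,\theta_k)+\sqrt{2\gamma_k}\,\xi_k,\qquad \theta_{k+1}=\theta_k-\eta_k\Gamma(p_k,\theta_k),\tag{2}$$

where $p_k$ is the law of $X_k$ and the $\xi_k$ are independent standard Gaussians. The **sample version** draws $n$ independent particles from $p_0$ and uses an estimator $G$ in place of $\Gamma$:

$$X^i_{k+1}=X^i_k-\gamma\nabla_1V(X^i_k,\theta_k)+\sqrt{2\gamma}\,\xi^i_k,\qquad \theta_{k+1}=\theta_k-\eta\,G(X^1_k,\dots,X^n_k,\theta_k).\tag{3}$$

## 4 THEORETICAL ANALYSIS

We treat (1), (2) and (3) in turn. Complete proofs are in Appendix A.

### 4.1 Langevin with continuous flow

**Assumption 4.1.** For some $\mu>0$ and every $\theta$ visited by the algorithm, the Poincaré inequality $\mu\,\mathrm{Var}_{\pi_\theta}(u)\le\pi_\theta(|\nabla u|^2)$ holds for all locally Lipschitz $u\in L^2(\pi_\theta)$.

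**Assumption 4.2.** $|\nabla_2V|\le C$.

**Assumption 4.3.** $|\Gamma|\le C$, and $|\Gamma(p,\theta)-\Gamma(q,\theta)|\le K_\Gamma\sqrt{\mathrm{KL}(p\|q)}$ for all $p,q,\theta$.

The last two assumptions are those of Marion et al. Their Proposition 4.4 verifies Assumption 4.3 for both examples when $R$ and $\nabla_2V$ are bounded. Their log-Sobolev assumption implies Assumption 4.1 with the same $\mu$. The converse fails, for instance for $V(x,\theta)=\sqrt{1+|x-\theta|^2}$.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that, under Assumptions 4.1–4.3 and for $0<\varepsilon\le c_0\mu/(C(C+K_\Gamma))$, the flow (1) satisfies, for all $T>0$,*

$$\frac1T\int_0^T|\nabla\ell(\theta_t)|^2dt\le\frac1T\Big(\frac{2D_\ell}{\varepsilon}+\frac{cK_\Gamma^2D_0}{\mu}\Big).$$

The proof shows that $\Gamma$ is Lipschitz for the Hellinger distance, and controls the lag of $p_t$ in that distance by the actual speed of $\theta_t$. The decrease of $\ell$ then absorbs the lag, so $\varepsilon$ need not vanish.

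### 4.2 Langevin with discrete flow

We add the smoothness assumption of Marion et al., unchanged.

**Assumption 4.5.** $\nabla_1V$ is $L_X$-Lipschitz in $x$ and $L_\Theta$-Lipschitz in $\theta$, and $\nabla\ell$ is $L$-Lipschitz.

Without loss of generality $L_X\ge\mu$. Set $\bar\gamma:=\mu/(64dL_X^2)$. Call a positive sequence $(\gamma_k)_{k\ge0}$ *admissible* if $\gamma_0\le\bar\gamma$, $\gamma_{k+1}\in\{\gamma_k,\gamma_k/2\}$, and each maximal run of equal steps has sum at least $8/\mu$. Constant sequences bounded by $\bar\gamma$ are admissible.

**Theorem 4.6.** *There is an absolute constant $c_0>0$ for which the following holds. Under Assumptions 4.1–4.3 and 4.5, run (2) with admissible $(\gamma_k)$ and $\eta_k=\varepsilon\gamma_k$, where*

$$0<\varepsilon\le\min\Big\{\frac{\mu}{8C^2},\ \frac1{2L\gamma_0},\ \frac{c_0\mu^{3/2}}{K_\Gamma L_\Theta}\Big\}.$$

*Then, for all $K\geq1$,*

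$$\sum_{k<K}\gamma_k|\nabla\ell(\theta_k)|^2\le\frac{2D_\ell}{\varepsilon}+\frac{cK_\Gamma^2}{\mu}\Big(D_0+dL_X^3\sum_{k<K}\gamma_k^3\Big).$$

*In particular, the constant step $\gamma_k=\bar\gamma K^{-1/3}$ with a fixed $\varepsilon$ gives*

$$\frac1K\sum_{k<K}|\nabla\ell(\theta_k)|^2=O(K^{-2/3}).$$

If the horizon is unknown, use the step $2^{-i}\bar\gamma$ for $8^i\lceil8/(\mu\bar\gamma)\rceil$ iterations, for $i=0,1,\dots$. Then $\gamma_k\asymp k^{-1/3}$, and the rate $O(K^{-2/3}\ln K)$ holds for all $K\ge2$ simultaneously.

The proof tracks the invariant law of the discretized sampler. That law is within $O(\gamma)$ of $\pi_\theta$ and is Lipschitz in $\theta$, in a norm for which the sampler contracts. The resulting exponent is optimal.

**Theorem 4.7.** *There is a smooth potential on $\mathbb R^3\times\mathbb R$, $\frac12$-strongly convex in $x$, with the following property. Let $\theta_0=0$ and $p_0=\pi_0$. For every $K\ge1$ and all nonnegative sequences $(\gamma_k)$, $(\eta_k)$, there exist $\mathcal F$ and $\Gamma$ such that Assumptions 4.1–4.3 and 4.5 hold with*

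$$\mu=\tfrac12,\qquad L_X=\tfrac32,\qquad C=K_\Gamma=L_\Theta=L=1,\qquad D_\ell\le1,$$

*and the iterates (2) satisfy*

$$\min_{k\le K}|\nabla\ell(\theta_k)|^2\ge cK^{-2/3}.$$

Strong convexity implies the log-Sobolev inequality, so $K^{-2/3}$ is also the exact rate under the original assumptions. Since $\eta_k=0$ is allowed, the bound covers warm-started nested loops.

The exponent has a simple explanation. Descending a slope of size $g$ requires moving $\theta$ by $1/g$. Keeping the lag below $g$ makes this take Langevin time $1/g^2$. Keeping the bias below $g$ costs $1/g$ steps per unit of time.

### 4.3 Langevin with finitely many particles

**Assumption 4.8.** The estimator $G$ is bounded by $C_G$, is $C_G$-Lipschitz in $\theta$, and changes by at most $C_G/n$ when one particle is changed. For some $\beta\le C_G$ and all $\theta$, $|\pi_\theta^{\otimes n}(G(\cdot,\theta))-\nabla\ell(\theta)|\le\beta$.

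Suppose that $R$ is bounded and that $\nabla_2V$ is bounded and Lipschitz in $\theta$. The assumption then holds, with $\beta=0$ and $C_G$ independent of $n$, for the empirical version of $\Gamma_{\rm ref}$. For $n\ge2$ the same is true of the sample covariance

$$G=\frac1{2n(n-1)}\sum_{i\ne j}\big(R(x^i)-R(x^j)\big)\big(\nabla_2V(x^i,\theta)-\nabla_2V(x^j,\theta)\big).$$

**Theorem 4.9.** *Let Assumptions 4.1, 4.5 and 4.8 hold, and let $p_0$ have sub-Gaussian tails. There are $c_1,c_2>0$, depending only on $d,\mu,L_X,L_\Theta,L,C_G,D_\ell,p_0,\pi_{\theta_0}$, with the following property. Let $K\ge3$, $0<\gamma\le\min(\bar\gamma,1)$, $\Lambda=\ln(K/\gamma)$, and $\eta=\varepsilon\gamma$ with $0<\varepsilon\le c_1\Lambda^{-3/2}$. Then (3) satisfies*

$$\frac1K\sum_{k<K}\mathbb E|\nabla\ell(\theta_k)|^2\le c_2\Big(\frac1{\varepsilon\gamma K}+\gamma^2+\frac{\varepsilon\Lambda^{3/2}}n+\beta^2\Big).$$

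*For suitable $\gamma$ and $\varepsilon$, the right-hand side is*

$$O\Big(\big(K^{-2/3}+(nK)^{-2/5}\big)\ln K+\beta^2\Big).$$

*Under Assumption 4.3 in place of 4.8, the same bounds hold for (2), with $\beta=1/n=0$ and with $(C,K_\Gamma)$ in place of $C_G$.*

The last statement shows that Assumption 4.2 can also be dropped, at the price of one logarithm and a sub-Gaussian initialization. The proof compares the particles, over windows of logarithmic duration, with independent chains run at a frozen parameter.

The term $(nK)^{-2/5}$ dominates when $n\le K^{2/3}$. In that range it is unavoidable for (3).

**Proposition 4.10.** *Take the potential and initialization of Theorem 4.7. For all $1\le n\le K^{2/3}$ and $\gamma,\eta\in(0,\frac12]$, there are $\mathcal F$ and $G$ with $L=1$, $D_\ell\le1$, $C_G=2$ and $\beta=0$ for which (3) satisfies*

$$\frac1K\sum_{k<K}\mathbb E|\nabla\ell(\theta_k)|^2\ge c\,(nK)^{-2/5}.$$

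Both lower bounds are worst-case statements about the recursions (2) and (3). They do not exclude faster rates for a particular $\Gamma$, or for a different sampler.

# APPENDIX

**Organization of the Appendix.** Section A.1 contains the common tools. Sections A.2–A.6 prove the results of Section 4 in order. Section B compares with earlier work and credits the techniques we borrow.

## A THEORETICAL ANALYSIS

### A.1 Additional definitions and a tracking lemma

Let $H(p,q)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$ and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. For a signed measure $\nu$, let $\|\nu\|_\theta=\|d\nu/d\pi_\theta\|_{L^2(\pi_\theta)}$. The metric $H$ does not increase under Markov kernels, $H^2$ is jointly convex, and

$$\mathrm{TV}\le H,\qquad H^2\le\min(2\mathrm{TV},\mathrm{KL}),\qquad H(p,\pi_\theta)\le\|p-\pi_\theta\|_\theta.$$

For locally Lipschitz $V$, the operator $A=-\Delta+\nabla_1V\cdot\nabla$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\pi_\theta)$ (Wielens, 1985). The Langevin semigroup is $P_t=e^{-tA}$. The Poincaré inequality says that $A\ge\mu$ on centered functions.

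Assumption 4.2 gives $\pi_\theta/\pi_{\theta'}\le e^{2C|\theta-\theta'|}$, and hence

$$\|\nu\|_{\theta'}\le e^{C|\theta-\theta'|}\|\nu\|_\theta.\tag{4}$$

For the midpoint $m=(p+q)/2$, both $\mathrm{KL}(p\|m)$ and $\mathrm{KL}(q\|m)$ are at most $\chi^2(p\|m)=\int\frac{(p-q)^2}{2(p+q)}\le H(p,q)^2$. Applying Assumption 4.3 twice, with $q=\pi_\theta$, gives

$$|\Gamma(p,\theta)-\nabla\ell(\theta)|\le2K_\Gamma H(p,\pi_\theta).\tag{5}$$

Finally, let $f_0=dp_0/d\pi_{\theta_0}$, $a(s)=p_0(f_0>e^s)$ and $\phi(s)=\sqrt{2a(s)}+4e^{-s/2}$ for $s\geq0$. The function $\phi$ is decreasing and at most $6$. Since $\int_0^\infty a=p_0((\ln f_0)_+)\le D_0$, we have $\int_0^\infty\phi^2\le cD_0$.

**Lemma A.1.** *Let Assumption 4.2 hold, let $(\theta_k)$ be deterministic, and let $p_{k+1}=p_kQ_k$ for Markov kernels $Q_k$. Suppose that:*

- *$Q_k$ has an invariant law $\hat\pi_k$ with $\|\hat\pi_k-\pi_{\theta_k}\|_{\theta_k}\le b_k\le1$;*
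- *$\|\nu Q_k\|_{\theta_k}\le e^{-2\lambda_k}\|\nu\|_{\theta_k}$ for every $\nu$ of total mass zero;*
- *$C|\theta_{k+1}-\theta_k|\le\lambda_k$.*

*Then, with $s_k=\sum_{j<k}\lambda_j$,*

$$H(p_k,\pi_{\theta_k})\le b_k+\phi(s_k)+\sum_{j<k}e^{-(s_k-s_{j+1})}\|\hat\pi_{j+1}-\hat\pi_j\|_{\theta_{j+1}}.$$

*Proof.* Fix $k$ and put $s=s_k$. Let $\tilde p_0$ have density $f_0\mathbf 1\{f_0\le e^s\}+a(s)$ with respect to $\pi_{\theta_0}$, and set $\tilde p_{j+1}=\tilde p_jQ_j$. Then $\|\tilde p_0\|^2_{\theta_0}\le2e^s$. Also $\mathrm{TV}(p_0,\tilde p_0)\le a(s)$, so $H(p_k,\tilde p_k)\le\sqrt{2a(s)}$.

Let $z_j=\|\tilde p_j-\hat\pi_j\|_{\theta_j}$, so that $z_0\le4e^{s/2}$. From $\tilde p_{j+1}-\hat\pi_j=(\tilde p_j-\hat\pi_j)Q_j$ and (4),

$$z_{j+1}\le e^{-\lambda_j}z_j+\|\hat\pi_{j+1}-\hat\pi_j\|_{\theta_{j+1}}.$$

Iterate this inequality and use $H(\tilde p_k,\pi_{\theta_k})\le z_k+b_k$. ∎

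### A.2 Langevin with continuous flow: proof of Theorem 4.4

**Bounding the distance of $p_t$ from $\pi_{\theta_t}$.** Fix $t$ and $h=t/N$, and freeze the parameter at $\theta_{jh}$ on $[jh,(j+1)h)$. For $c_0\le1/2$, Lemma A.1 applies to the corresponding Langevin semigroups, with $b_j=0$ and $\lambda_j=\mu h/2$. Moreover,

$$\|\pi_{\theta'}-\pi_\theta\|_\theta\le e^{2C|\theta-\theta'|}-1\le7C|\theta-\theta'|\qquad\text{if }C|\theta-\theta'|\le1.$$

As $N\to\infty$, the frozen drifts converge to the drift of (1) uniformly on balls. By Girsanov's theorem, the processes stopped on leaving a ball converge in total variation. Since $X$ does not explode, the laws at time $t$ converge to $p_t$ in total variation. Therefore

$$H_t:=H(p_t,\pi_{\theta_t})\le\phi(\mu t/2)+7C\int_0^te^{-\mu(t-s)/2}|\dot\theta_s|\,ds.$$

With $\Gamma_t=\Gamma(p_t,\theta_t)$, Young's convolution inequality gives

$$\int_0^TH_t^2dt\le\frac{cD_0}\mu+\frac{cC^2\varepsilon^2}{\mu^2}\int_0^T|\Gamma_t|^2dt.$$

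**Evolution of the loss.** By polarization and (5),

$$\frac d{dt}\ell(\theta_t)\le-\frac\varepsilon2\big(|\nabla\ell(\theta_t)|^2+|\Gamma_t|^2-4K_\Gamma^2H_t^2\big).$$

Integrate over $[0,T]$ and insert the previous bound. For small $c_0$, the total coefficient of $\int_0^T|\Gamma_t|^2dt$ is nonpositive. Dropping this term proves the theorem. ∎

### A.3 Langevin with discrete flow: proof of Theorem 4.6

#### A.3.1 The sampler at a fixed parameter

Let $Q_\theta(x,\cdot)=\mathcal N(x-\gamma\nabla_1V(x,\theta),2\gamma I)$.

**Proposition A.2.** *Let Assumption 4.5 hold, let $0<\gamma\le\bar\gamma$, and let $\pi_\theta$ satisfy the Poincaré inequality with constant $\mu$.*

1. *For every $\nu$ of mass zero, $\|\nu Q_\theta\|_\theta\le e^{-\mu\gamma/4}\|\nu\|_\theta$.*
2. *$Q_\theta$ has an invariant law $\hat\pi_\theta$ with $\|\hat\pi_\theta-\pi_\theta\|_\theta\le b(\gamma):=7\gamma\sqrt{dL_X^3/\mu}\le1$.*
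3. *If Assumption 4.2 holds, $\pi_{\theta'}$ satisfies the same Poincaré inequality, and $C|\theta-\theta'|\le1$, then $\|\hat\pi_{\theta'}-\hat\pi_\theta\|_\theta\le cL_\Theta|\theta-\theta'|/\sqrt\mu$.*

*Proof.* We omit $\theta$, and write $\|\cdot\|$ for the norm of $L^2(\pi)$ and for the associated operator norm. For $0<t\le\gamma$, let $Q_t$ be the kernel with step $t$, and $q_t$ its density. Put $Q=Q_\gamma$ and $P=P_\gamma$.

**A kernel bound.** Let $\psi_t(z)$ be $e^{L_X|z|^2/4}$ times the density of $\mathcal N(0,2tI)$. Expand the square in $q_t$ and use $V(y)-V(x)-\nabla V(x)\cdot(y-x)\le L_X|y-x|^2/2$. This gives

$$\sqrt{\pi(x)/\pi(y)}\;q_t(x,y)\le e^{-t|\nabla V(x)|^2/4}\,\psi_t(y-x).\tag{6}$$

Since $dL_Xt\le1/2$, we have $\int\psi_t=(1-L_Xt)^{-d/2}\le2$ and $\int|z|\psi_t\le4\sqrt{dt}$. For a vector field $w$, define

$$J_tw(x)=\int q_t(x,y)\,(\nabla V(y)-\nabla V(x))\cdot w(y)\,dy.$$

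Multiplication by $\sqrt\pi$ is an isometry from $L^2(\pi)$ to $L^2(dx)$. So (6) and Young's inequality give

$$\|Q_t\|\le2,\qquad\|J_t\|\le4L_X\sqrt{dt}.\tag{7}$$

Neither (6) nor (7) uses the Poincaré inequality.

**Contraction.** For $u\in C_c^\infty$,

$$\partial_tQ_tu=Q_t\Delta u-\nabla V\cdot Q_t\nabla u=-Q_tAu+J_t\nabla u.\tag{8}$$

By (7), the integrated form of (8) extends to the domain of $A$. The families $Q_t$ and $J_t$ are strongly continuous, by (7) and dominated convergence on $C_c^\infty$. Differentiating $Q_tP_{\gamma-t}u$ therefore gives

$$(Q-P)u=\int_0^\gamma J_t\nabla P_{\gamma-t}u\,dt.$$

Set $D(u)^2:=\|u\|^2-\|Pu\|^2=2\int_0^\gamma\|\nabla P_tu\|^2dt$. By Cauchy–Schwarz and density, for all $u\in L^2(\pi)$,

$$\|(Q-P)u\|\le\kappa D(u),\qquad\kappa:=2L_X\sqrt d\,\gamma\le\tfrac14\sqrt{\mu\gamma}.\tag{9}$$

If $u$ is centered and $\|u\|=1$, then $D^2:=D(u)^2\ge1-e^{-2\mu\gamma}\ge\frac32\mu\gamma$. Hence

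$$\|Qu\|\le\sqrt{1-D^2}+\kappa D\le1-D^2/4+\kappa^2\le1-\mu\gamma/4.$$

Duality proves item 1. The fixed-point theorem, applied to the probability measures of finite norm, gives an invariant law $\hat\pi$ of finite norm.

**A stability estimate.** Let $\nu=z\pi$ have mass zero, with $z\in L^2(\pi)$. Suppose that

$$|\nu(u-Qu)|\le\min\{\alpha_1\|u\|,\ \alpha_2\|Au\|\}\qquad\text{for all }u\in C_c^\infty.$$

These two bounds extend to $L^2(\pi)$ and to the domain of $A$, respectively. We claim that

$$\|z\|\le2(\alpha_1+\alpha_2/\gamma).\tag{10}$$

Take the centered function $u=(I-P)^{-1}z$. Then $D(u)^2=\langle z,(I+P)(I-P)^{-1}z\rangle\le4\|z\|^2/(\mu\gamma)$. By (9),

$$\|z\|^2=\nu(u-Qu)+\nu((Q-P)u)\le\nu(u-Qu)+\tfrac12\|z\|^2.$$

For $x>0$ we have $0\le(1-e^{-x})^{-1}-x^{-1}\le1$. The spectral theorem thus gives $u=u_1+(\gamma A)^{-1}z$ with $\|u_1\|\le\|z\|$. Apply the first bound to $u_1$ and the second to the other term. This proves (10).

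**Bias.** Let $u$ be smooth with bounded derivatives. Integrate the first equality of (8) against $\pi$, and use $\pi(\nabla V\cdot F)=\pi(\operatorname{div}F)$ for the bounded Lipschitz field $F=Q_t\nabla u$. Almost everywhere, $\operatorname{div}F=\operatorname{tr}[(I-t\nabla^2V)Q_t\nabla^2u]$. The Laplacian terms cancel, leaving

$$\pi(Qu-u)=\int_0^\gamma t\,\pi\big(\operatorname{tr}[\nabla^2V\,Q_t\nabla^2u]\big)\,dt.\tag{11}$$

This identity holds for every step size. For $u\in C_c^\infty$, we have Bochner's formula $\|Au\|^2=\|\nabla^2u\|^2+\pi(\nabla u\cdot\nabla^2V\nabla u)$, and $\|\nabla u\|^2\le\|Au\|^2/\mu$. Together they give $\|\nabla^2u\|^2\le(2L_X/\mu)\|Au\|^2$.

For $\nu=\hat\pi-\pi$, we have $\nu(u-Qu)=\pi(Qu-u)=\pi((Q-P)u)$. By (9) we may take $\alpha_1=\kappa$. By (7) and (11) we may take $\alpha_2=\gamma^2\sqrt{2dL_X^3/\mu}$. Now (10) proves item 2.

**Dependence on the parameter.** Let $\delta=|\theta'-\theta|$ and $\nu=\hat\pi_{\theta'}-\hat\pi_\theta$. Then

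$$\nu(u-Q_\theta u)=\hat\pi_{\theta'}\big((Q_{\theta'}-Q_\theta)u\big),\qquad\|\hat\pi_{\theta'}\|_\theta\le2e.$$

Along the segment from $\theta$ to $\theta'$, all the $L^2$ norms agree up to a factor $e$. We differentiate along this segment in two ways. Differentiating $\mathbb E\,u(x-\gamma\nabla V(x)+\sqrt{2\gamma}\,\xi)$ and using (7) gives

$$\|(Q_{\theta'}-Q_\theta)u\|\le c\gamma L_\Theta\delta\|\nabla u\|\le c\gamma L_\Theta\delta\|Au\|/\sqrt\mu.$$

Alternatively, the derivative of the density is at most $\frac12L_\Theta\delta\,(|y-x|+\gamma|\nabla V(x)|)\,q_\gamma(x,y)$ in absolute value. Using (6) and $se^{-s^2/4}\le1$ gives

$$\|(Q_{\theta'}-Q_\theta)u\|\le cL_\Theta\delta\sqrt{d\gamma}\,\|u\|\le cL_\Theta\delta\|u\|/\sqrt\mu.$$

Item 3 follows from (10). ∎

#### A.3.2 The joint dynamics

**Bounding the distance of $p_k$ from $\pi_{\theta_k}$.** Write $\Gamma_k=\Gamma(p_k,\theta_k)$, $H_k=H(p_k,\pi_{\theta_k})$, $\delta_k=\varepsilon\gamma_k|\Gamma_k|$ and $\lambda_k=\mu\gamma_k/8$. The condition on $\varepsilon$ gives $C\delta_k\le\lambda_k\le1$. By Proposition A.2, Lemma A.1 applies with $b_k=b(\gamma_k)$. Changing first the parameter and then the step size,

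$$\|\hat\pi_{j+1}-\hat\pi_j\|_{\theta_{j+1}}\le cL_\Theta\delta_j/\sqrt\mu+2b(\gamma_j)\mathbf 1\{\gamma_{j+1}\ne\gamma_j\}.$$

If $j$ is the $i$-th most recent halving before $k$, then $\gamma_j=2^i\gamma_k$, and $s_k-s_{j+1}\ge i-1$ by admissibility. The halvings thus contribute at most $2b(\gamma_k)\sum_{i\ge1}2^ie^{1-i}\le c\,b(\gamma_k)$. Hence

$$H_k\le c\,b(\gamma_k)+\phi(s_k)+cL_\Theta y_k/\sqrt\mu,\qquad y_0=0,\quad y_{k+1}=e^{-\lambda_k}y_k+\delta_k.$$

By convexity, $y_{k+1}^2\le e^{-\lambda_k}y_k^2+\delta_k^2/(1-e^{-\lambda_k})$. Summing gives $\sum_{k<K}\lambda_ky_k^2\le4\sum_{k<K}\delta_k^2/\lambda_k$. Since $\phi$ and $(\lambda_k)$ are nonincreasing, $\sum_k\lambda_k\phi(s_k)^2\le36+\int_0^\infty\phi^2\le cD_0$. Altogether,

$$\sum_{k<K}\gamma_kH_k^2\le\frac c\mu\Big(D_0+dL_X^3\sum_{k<K}\gamma_k^3\Big)+\frac{cL_\Theta^2\varepsilon^2}{\mu^3}\sum_{k<K}\gamma_k|\Gamma_k|^2.\tag{12}$$

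**Evolution of the loss.** Smoothness of $\ell$, the bound $L\eta_k\le1/2$, and (5) give

$$\ell(\theta_{k+1})\le\ell(\theta_k)-\frac{\varepsilon\gamma_k}2\Big(|\nabla\ell(\theta_k)|^2+\frac12|\Gamma_k|^2-4K_\Gamma^2H_k^2\Big).$$

**Conclusion.** Sum over $k<K$ and insert (12). For small $c_0$, the total coefficient of $\sum\gamma_k|\Gamma_k|^2$ is nonpositive. The remaining terms give the stated bound. ∎

### A.4 Lower bound: proof of Theorem 4.7

Take

$$V(x,\theta)=\tfrac12|x|^2+\tfrac12\cos(x_1-\theta)+\tfrac14\arctan(\theta)\cos x_3.$$

Its Hessian in $x$ lies between $\frac12I$ and $\frac32I$, and $C=L_\Theta=1$ are valid constants. The first coordinate will detect the lag and the second the bias. The third makes $\theta\mapsto\pi_\theta$ injective, so that any $\ell$ can be written as $\mathcal F\circ\pi^\star$.

Fix $0<g\le1/20$. Before choosing $\ell$, define a trajectory by the Langevin step of (2) and

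$$\theta_{k+1}=\theta_k+\eta_k\big(g-\mathrm{TV}(p_k,\pi_{\theta_k})\big)_+.\tag{13}$$

Call $k$ *active* if $\mathrm{TV}(p_k,\pi_{\theta_k})<g$. The sequence $(\theta_k)$ is nondecreasing and moves only at active indices.

**Lemma A.3.** *There are absolute constants $\sigma,M>0$ such that, if $j<k$ are active, $k-j\le\sigma/g$ and $\theta_k-\theta_j\le1$, then $\theta_k-\theta_j\le Mg$.*

*Proof.* **Little Langevin time has elapsed.** The second marginal of $p_i$ is $\mathcal N(0,1+v_i)$, where

$$v_0=0,\qquad v_{i+1}=(1-\gamma_i)^2v_i+\gamma_i^2.\tag{14}$$

Since $k$ is active, testing with $\cos x_2$ gives $e^{-1/2}(1-e^{-v_k/2})\le2g$. Thus $v_k\le8g$.

For $j\le i<k$, put $w_i=\prod_{l=i+1}^{k-1}(1-\gamma_l)$. Then $\sum_{i=j}^{k-1}\gamma_i^2w_i^2\le v_k$, and $1-w_i=\sum_{l=i+1}^{k-1}\gamma_lw_l$ by telescoping. For $\sigma\le1/32$, Cauchy–Schwarz gives $|1-w_i|\le\sqrt{8\sigma}\le1/2$. Consequently,

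$$\sum_{i=j}^{k-1}\gamma_i^2\le32g,\qquad\sum_{i=j}^{k-1}\gamma_i\le\sqrt{32\sigma}\le1.\tag{15}$$

**The targets are separated.** From now on, consider only the first coordinate. Let $\delta=\theta_k-\theta_j$ and $f(x)=\sin(x-\theta_j-\delta/2)$. Let $\pi^{(s)}\propto e^{-sf}\pi_{\theta_j}$, so that $\pi_{\theta_k}=\pi^{(\sin(\delta/2))}$. For $0\le s\le1/2$, the density of $\pi^{(s)}$ is at least $e^{-2}$ times the standard Gaussian density. The Gaussian variance of $\sin(x-a)$ is bounded below uniformly in $a$. Hence, for an absolute $c_*>0$,

$$\pi_{\theta_j}(f)-\pi_{\theta_k}(f)=\int_0^{\sin(\delta/2)}\mathrm{Var}_{\pi^{(s)}}(f)\,ds\ge c_*\delta.$$

**The sampler has barely moved.** We pass from $\pi_{\theta_k}(f)$ to $\pi_{\theta_j}(f)$ in three steps.

- Replace $\pi_{\theta_k}$ by $p_k$, and then replace the law at time $j$ by $\pi_{\theta_j}$. Both indices are active, so this costs at most $4g$.
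- Replace each $\theta_i$ in the kernels by $\theta_j$. Since $\gamma_i\le1$, the deterministic part of each step is $1$-Lipschitz. Synchronous coupling bounds the cost by $\delta\sum\gamma_i$.
- Let $Q_i$ be these frozen kernels. Set $u_{k-1}=f$ and $u_{i-1}=Q_iu_i$. Differentiation gives $\|u_i'\|_\infty\le1$ and $\|u_{i-1}''\|_\infty\le\|u_i''\|_\infty+\gamma_i/2$, so $\|u_i''\|_\infty\le2$. By (11), the remaining cost is at most $\sum|\pi_{\theta_j}(Q_iu_i-u_i)|\le2\sum\gamma_i^2$.

With (15), this yields $c_*\delta\le68g+\sqrt{32\sigma}\,\delta$. Choose $\sigma=\min(1,c_*/2)^2/32$ and $M=136/c_*$. ∎

**Construction of the objective.** Let $\mathcal T=(-\infty,0]\cup\{\theta_0,\dots,\theta_K\}$, and define

$$\ell(0)=0,\qquad\ell'(\theta)=\min\{g,\ \mathrm{dist}(\theta,\mathcal T)-g\},\qquad\Gamma(p,\theta)=\ell'(\theta)\Big(1-\frac{\mathrm{TV}(p,\pi_\theta)}g\Big)_+.$$

The function $\ell'$ is $1$-Lipschitz and bounded by $g$. Also $\Gamma(\pi_\theta,\theta)=\ell'(\theta)$, and $\Gamma$ is $1$-Lipschitz in total variation. Pinsker's inequality gives Assumption 4.3. Since $\ell'(\theta_k)=-g$ for all $k\le K$, the iterates (2) coincide with (13) up to time $K$.

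**Conclusion.** It remains to bound $D_\ell$. For $\theta\le0$ we have $\ell(\theta)\ge0$, so fix $\theta>0$. Group the indices $k\le K$ with $\theta_k\le\theta+1$ according to the pair $(\lfloor kg/\sigma\rfloor,\lfloor\theta_k\rfloor)$. Both entries are nondecreasing in $k$, so there are at most $Kg/\sigma+\theta+2$ groups.

By Lemma A.3, the active iterates of each group lie in an interval of length $Mg$. Every value of the trajectory, except possibly $\theta_K$, is attained at an active index. The points of $[0,\theta]$ within distance $2g$ of the trajectory therefore have measure at most $(M+4)g(Kg/\sigma+\theta+3)$. Elsewhere on $[0,\theta]$, $\ell'=g$. Thus

$$\ell(\theta)\ge g\theta-2(M+4)g^2\big(Kg/\sigma+\theta+3\big).$$

For $g=cK^{-1/3}$ with $c$ small enough, the right-hand side is at least $-1$ for all $\theta>0$. So $D_\ell\le1$, while $|\ell'(\theta_k)|^2=g^2$ for all $k\le K$. ∎

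### A.5 Finitely many particles: proof of Theorem 4.9

We first record a consequence of standard concentration inequalities (Boucheron et al., 2013).

**Lemma A.4.** *Let $\Phi:(\mathbb R^d)^n\to\mathbb R^p$ change by at most $C_G/n$ when one argument changes. Let $\nu$ be a product law, $\nu'$ any law, and $\mathsf h=\mathrm{KL}(\nu'\|\nu)$. Then*

$$|\nu'(\Phi)-\nu(\Phi)|^2\le\frac{C_G^2\,\mathsf h}{2n},\qquad\nu'\big(|\Phi-\nu(\Phi)|^2\big)\le\frac{C_G^2(4+2\mathsf h)}n.$$

*Proof.* For scalar $f$ with the same bounded differences, McDiarmid's inequality states that $\ln\nu(e^{t(f-\nu(f))})\le t^2C_G^2/(8n)$. The entropy inequality states that $\nu'(F)\le\mathsf h+\ln\nu(e^F)$. Apply both to $f=v\cdot\Phi$ with $|v|=1$, and optimize over $t$ and $v$. This gives the first bound.

For the second, let $Z=|\Phi-\nu(\Phi)|$. The Efron–Stein inequality gives $\nu(Z)^2\le C_G^2/(2n)$. McDiarmid's inequality gives $\nu(|Z-\nu(Z)|>t)\le2e^{-2nt^2/C_G^2}$, so $\nu(e^{n(Z-\nu(Z))^2/C_G^2})\le3$. Conclude with the entropy inequality and $Z^2\le2\nu(Z)^2+2(Z-\nu(Z))^2$. ∎

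Below, $\lesssim$ hides constants with the dependencies allowed in the theorem.

**Regions of low density.** Let $\pi_\theta$ satisfy the Poincaré inequality, and let $\bar x$ be its mean. Every centered $1$-Lipschitz $f$ satisfies $\pi_\theta(e^{\sqrt\mu f})\le3$ (Bobkov and Ledoux, 1997). Since $\pi_\theta(|x-\bar x|)\le\sqrt{d/\mu}$, we obtain $I:=\pi_\theta(e^{\sqrt\mu|x-\bar x|})\le3e^{\sqrt d}$.

If $|\theta'-\theta|\le r_0:=\sqrt\mu/(2L_\Theta)$, then $F=V(\cdot,\theta')-V(\cdot,\theta)$ is $\sqrt\mu/2$-Lipschitz. Hence

$$\frac{\pi_\theta(x)}{\pi_{\theta'}(x)}=\int e^{F(x)-F(y)}\pi_\theta(dy)\le Ie^{\sqrt\mu|x-\bar x|/2}.$$

Put $\underline\pi_\theta=\inf_{|\theta'-\theta|\le r_0}\pi_{\theta'}$. By Cauchy–Schwarz, $\pi_\theta(\underline\pi_\theta^{-1/2})\le I\,(\int e^{-\sqrt\mu|x|/2}dx)^{1/2}\lesssim1$. Markov's inequality gives

$$\pi_\theta(\underline\pi_\theta<\rho)\lesssim\sqrt\rho\qquad\text{for all }\rho>0.\tag{16}$$

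Also $-\ln\pi_{\theta_0}(x)\lesssim1+|x|^2$. Since $p_0$ is sub-Gaussian, there is $\alpha\in(0,1/8]$ such that $p_0(\pi_{\theta_0}<\rho)\lesssim\rho^\alpha$ for all $\rho>0$. From now on, $\rho:=(\gamma^2/K)^{1/\alpha}$.

**Choice of a window.** By (6), $\|Q_\theta(x,\cdot)\|_\theta^2\le2\gamma^{-d/2}/\pi_\theta(x)$. By Proposition A.2, there is thus a deterministic integer $m$ with $1\le\tau:=m\gamma\lesssim\Lambda$ such that $\|Q^l_\theta(x,\cdot)-\hat\pi_\theta\|_\theta\le\gamma$ whenever $\pi_\theta(x)\ge\rho$ and $l\ge m$. For such $x$ and $l$,

$$\|Q_\theta^l(x,\cdot)\|_\theta\le3,\qquad H(Q^l_\theta(x,\cdot),\pi_\theta)\lesssim\gamma.\tag{17}$$

Let $\omega=\varepsilon\tau^{3/2}$. The choice of $c_1$ makes $\omega$ as small as we wish. In particular, over $2m$ steps the parameter moves by at most $2C_G\varepsilon\tau\le r_0$.

**The particles avoid regions of low density.** Fix a particle $i$, and let $e_k=\mathbb P(\pi_{\theta_k}(X_k^i)<\rho)$. Let $m\le k-j\le2m$. Condition on the history up to time $j$, and suppose that $\pi_{\theta_j}(X^i_j)\ge\rho$.

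Let $\tilde{\mathbb P}$ be the law of the system in which particle $i$ uses $\theta_j$ from time $j$ on, all other update rules being unchanged. Up to time $k$, the ratio $d\mathbb P/d\tilde{\mathbb P}$ is a product of Gaussian likelihood ratios. The factor at time $l$ has conditional second moment at most $\exp(\gamma L_\Theta^2|\theta_l-\theta_j|^2/2)$. Hence

$$\tilde{\mathbb E}\big[(d\mathbb P/d\tilde{\mathbb P})^2\big]\le e^{4L_\Theta^2C_G^2\omega^2}\le4.$$

Since $\pi_{\theta_k}\ge\underline\pi_{\theta_j}$, two applications of Cauchy–Schwarz, with (16) and (17), give the conditional bound

$$\mathbb P\big(\pi_{\theta_k}(X^i_k)<\rho\big)\le2\,\tilde{\mathbb P}\big(\underline\pi_{\theta_j}(X_k^i)<\rho\big)^{1/2}\lesssim\rho^{1/8}.$$

Thus $e_k-e_j\lesssim\rho^{1/8}$. Any $k\in[m,K]$ is reached from $0$ by at most $K$ such windows, so $e_k\lesssim\rho^\alpha+K\rho^{1/8}\lesssim\gamma^2$. With (17) and $H^2\le2$, we conclude that

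$$\mathbb E\,H\big(Q^m_{\theta_j}(X^i_j,\cdot),\pi_{\theta_j}\big)^2\lesssim\gamma^2\qquad(m\le j\le K).\tag{18}$$

**Error of the gradient estimate.** Let $G_k$ be the estimate at step $k$. For $2m\le k<K$, put $j=k-m$ and $S_k=\frac1m\sum_{l=j}^{k-1}|G_l|^2$. Then

$$|\theta_l-\theta_j|^2\le\varepsilon^2\tau^2S_k\qquad(j\le l\le k).\tag{19}$$

Let $\mathbb E_j$ denote expectation given the history up to time $j$. Let $\nu'$ be the conditional law of the particles at time $k$, and let $\nu=\bigotimes_iQ^m_{\theta_j}(X^i_j,\cdot)$. The chain rule for relative entropy and data processing give

$$\mathrm{KL}(\nu'\|\nu)\le\frac{n\gamma L_\Theta^2}4\sum_{l=j}^{k-1}\mathbb E_j|\theta_l-\theta_j|^2\lesssim n\omega^2\,\mathbb E_jS_k.$$

Take $\Phi=G(\cdot,\theta_j)$. By (19), $|G_k-\Phi(X^1_k,\dots,X^n_k)|^2\lesssim\omega^2S_k$. Maximal coupling in each coordinate gives

$$|\nu(\Phi)-\nabla\ell(\theta_j)|\le\beta+\frac{C_G}n\sum_i\mathrm{TV}\big(Q^m_{\theta_j}(X_j^i,\cdot),\pi_{\theta_j}\big).$$

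Combine these bounds with (18) and Lemma A.4. With $\zeta=\gamma^2+\beta^2$,

$$\mathbb E|\mathbb E_jG_k-\nabla\ell(\theta_j)|^2\lesssim\zeta+\omega^2\mathbb ES_k,\qquad\mathbb E|G_k-\nabla\ell(\theta_j)|^2\lesssim\zeta+\frac1n+\omega^2\mathbb ES_k.\tag{20}$$

**Evolution of the loss.** Let $U=\sum_{k<K}\mathbb E|\nabla\ell(\theta_k)|^2$ and $W=\sum_{k<K}\mathbb E|G_k|^2$. Note that $\sum_k\mathbb ES_k\le W$, $|\nabla\ell|\le2C_G$, $\eta\le\omega$ and $m\le1/\eta$. Smoothness gives

$$\sum_{k<K}\mathbb E[\nabla\ell(\theta_k)\cdot G_k]\le D_\ell/\eta+L\eta W/2.$$

For $k\ge2m$, replace $\nabla\ell(\theta_k)$ by $\nabla\ell(\theta_j)$ and use (19):

$$\mathbb E[\nabla\ell(\theta_k)\cdot G_k]\ge\tfrac12\mathbb E|\nabla\ell(\theta_j)|^2-\tfrac12\mathbb E|\mathbb E_jG_k-\nabla\ell(\theta_j)|^2-\tfrac12L\omega\,\mathbb E\big(S_k+|G_k|^2\big).$$

Sum over $k$, bounding each of the $O(m)$ boundary terms by a constant. The two estimates in (20) yield, respectively,

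$$U\lesssim\frac1\eta+K\zeta+\omega W,\qquad W\lesssim\frac1\eta+U+K\Big(\zeta+\frac1n\Big)+\omega^2W.$$

For small $\omega$ these imply $U\lesssim1/\eta+K\zeta+K\omega/n$. This is the first claim.

**Choice of step sizes.** Let $K'=K/(\ln K)^{3/2}\in[1,K]$ and $r=\max\{K'^{-2/3},(nK')^{-2/5}\}$. Take

$$\gamma=\min(\bar\gamma,1)\sqrt r,\qquad\varepsilon=c_1\Lambda^{-3/2}\min(1,nr).$$

Then $\Lambda\lesssim\ln K$, and each of the first three terms of the bound is $\lesssim r$. Finally, $r\le(K^{-2/3}+(nK)^{-2/5})\ln K$.

**The flow (2).** Put $G_k=\Gamma(p_k,\theta_k)$. The proof of (18) used only the boundedness of $G_k$, so it still applies. We have

$$H(p_k,\pi_{\theta_k})\le H(p_k,p_jQ^m_{\theta_j})+H(p_jQ^m_{\theta_j},\pi_{\theta_j})+H(\pi_{\theta_j},\pi_{\theta_k}).$$

The square of the first term is $\lesssim\omega^2S_k$, by the entropy bound above with one particle. The square of the second is $\lesssim\gamma^2$, by (18) and convexity. For the third, the Poincaré inequality gives

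$$H(\pi_{\theta_j},\pi_{\theta_k})^2\le2\,\mathrm{Var}_{\pi_{\theta_j}}\Big(\sqrt{\pi_{\theta_k}/\pi_{\theta_j}}\Big)\le\frac{L_\Theta^2|\theta_k-\theta_j|^2}{2\mu}.$$

By (5), (19) and smoothness of $\ell$, the estimates (20) hold with $\beta=1/n=0$. The rest of the proof is unchanged. ∎

### A.6 Proof of Proposition 4.10

Let $r=(nK)^{-2/5}$. The condition $n\le K^{2/3}$ gives $K^{-2/3}\le r\le1/n$.

**Small outer steps.** Suppose that $\eta K\le4/r$. Let $g^2=r/8$ and

$$G=\ell'(\theta)=\min\{0,\ (\theta-1/(2g))_+-g\}.$$

Then $D_\ell\le1$. The iterates stay in $[0,1/(2g)]$, where $|\ell'|^2=r/8$.

**Large outer steps.** Now suppose that $\eta K>4/r$, so that $K>8$. Let $\ell'(\theta)$ be the projection of $\theta$ onto $[-1,1]$, and let

$$G=\ell'(\theta)-\frac1n\sum_if(x^i_2),$$

where $|f|\le1$ and $f$ has mean zero under $\mathcal N(0,1)$. The second coordinates of the particles are independent copies $Y^i$ of a Gaussian chain $Y$ that does not depend on $\theta$. The parameter stays in $[-1,1]$, and

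$$\theta_k=\sum_{j<k}\eta(1-\eta)^{k-1-j}\,\frac1n\sum_if(Y^i_j).$$

Let $k\ge K/2$ and $N=\lfloor1/\eta\rfloor\le K/4$. The last $N$ weights are at least $\eta/4$, and $N\eta\ge1/2$. By (14), $Y_j$ has variance $1+v_j$, with $v_j=\frac{\gamma}{2-\gamma}(1-(1-\gamma)^{2j})$.

If $\gamma^2\ge r$, take $f=(e^{-1/2}-\cos)/2$, so that $\mathbb Ef(Y_j)\ge cv_j\ge0$. Since $\gamma K\ge1$, we have $v_j\ge c\gamma$ for $j\ge K/4$. Hence $\mathbb E\theta_k\ge c\gamma$ and $\mathbb E\theta_k^2\ge cr$.

If $\gamma^2<r$, take $f=\sin$. Then $\mathbb Ef(Y_j)=0$ and

$$\mathbb E[f(Y_j)f(Y_l)]=e^{-1-(v_j+v_l)/2}\sinh\big(\mathrm{Cov}(Y_j,Y_l)\big)\ge c(1-\gamma)^{|j-l|}.$$

Keeping the pairs among the last $N$ indices with $|j-l|\le1/\gamma$, we get

$$\mathbb E\theta_k^2\ge\frac cn\min\Big(1,\frac\eta\gamma\Big)\ge c\min\Big(\frac1n,\frac1{nKr^{3/2}}\Big)=cr.$$

In both cases, averaging over $K/2\le k<K$ completes the proof. ∎

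## B ADDITIONAL RELATED WORK

**Optimization through Langevin dynamics.** The problem, the algorithms, and Assumptions 4.2, 4.3 and 4.5 come from Marion et al. (2025). Zhang and Akyildiz (2026) prove exponential contraction and continuous-time particle bounds for a framework containing (1). They require joint strong monotonicity, which excludes general nonconvex objectives. Cuin et al. (2026) add importance weights, which recover exact gradients in the population limit. Theorem 4.7 does not apply to their algorithm, whose finite-particle analysis they leave open.

**Stochastic approximation.** Karimi et al. (2019) obtain the rate $\ln K/\sqrt K$ up to a fixed bias, assuming regular solutions of a Poisson equation. De Bortoli et al. (2021) and Gruffaz et al. (2024) study biased Langevin kernels under ergodicity conditions on the chain. Here stability and bias are derived from the Poincaré inequality and smoothness.

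Comparison with a frozen chain over one mixing time is a known device (e.g., Zou et al., 2019). The entropy argument of Lemma A.4 follows Bobkov and Götze (1999). Absorbing the tracking error into the descent term is borrowed from finite-dimensional bilevel optimization (Chen et al., 2021; Dagréou et al., 2022).

**Discretized Langevin dynamics.** The interpolation (8) is the dual form of the one in Vempala and Wibisono (2019). The conjugation in (6) is the classical ground-state transform (see Bakry et al., 2014). Chewi et al. (2025) analyze a fixed target under a Poincaré inequality, and Xin et al. (2026) track moving targets under a log-Sobolev inequality.

Mou et al. (2022) obtain a KL error of order $\gamma^2$ assuming a Lipschitz Hessian. For strongly convex potentials, Pedrotti and Whalley (2026) obtain a Wasserstein bias of order $\gamma$ without that assumption, also by applying spectral calculus to a discrete Poisson equation. Proposition A.2 serves here as a tool, and is proved in the form that the joint dynamics require.

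**Lower bounds.** Choosing the objective after the trajectory is the resisting-oracle method of Nemirovski and Yudin (1983). Cartis et al. (2010) use one-dimensional interpolation in this way for gradient descent. The additional ingredient in Theorem 4.7 is Lemma A.3, which limits how far the parameter can move while the sampler remains accurate.
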